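\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Constant Search Accuracy for a Moving Target on Finite Rectangular Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a target hidden in a finite $M\times N$ grid. A searcher
chooses vertex subsets adaptively and learns, without error, whether each
contains the target. Between queries the target crosses at most one edge.
Let $s^*(M,N)$ be the least $s$ for which the searcher can always finish
with at most $s$ possible positions, counted at the moment of the last
answer. A.~Lebedev, V.~Lebedev, and Deppe proved $s^*(M,N)\leq8$ for all
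$M,N$ by analyzing nine query patterns and thirteen transitions. We give a
short proof that repeats a single pair of queries. Each pair either ends the
search or returns the uncertainty to four consecutive diagonals while
lowering an upper bound on $4r-3c$, where $(r,c)$ is the position of the
target. A separate, somewhat longer argument gives $s^*(M,N)\leq7$, so the
bound eight is not sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In combinatorial search, a hidden object is to be found by asking which
subsets of a search space contain it; see \cite{Aigner1988}. If the object
moves, the searcher must gain information faster than the movement destroys
it. Probabilistic models of this situation go back to Koopman
\cite{Koopman1946}. Aydinian, Cicalese, Deppe, and V.~Lebedev
\cite{AydinianEtAl2018} formulated a worst-case model on graphs and treated
paths, cycles, and trees. A.~Lebedev and Deppe \cite{LebedevDeppe} extended
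the results for paths and cycles to faster targets. These two papers count
the possible positions after one further move of the target.

Rectangular grids were studied by A.~Lebedev, V.~Lebedev, and Deppe
\cite{LLD2026}, who count the possible positions at the moment of the last
answer. We adopt their model. Their main theorem states that the optimal
accuracy on the $M\times N$ grid satisfies
\[
 \boxed{s^*(M,N)\leq8}\qquad(M,N\geq1).
\]
Their proof, the only earlier one known to us, confines the target to a few
consecutive rows and follows the shape of the right end of the candidate
set. It uses nine patterns and their reflections, thirteen transitions, and
a termination analysis of three inner cycles and one outer cycle.

We prove this theorem with one invariant and one transition. The target
$(r,c)$ is confined to a few consecutive diagonals $r+c=\text{const}$, and
the only other information retained is an upper bound on $4r-3c$. Two moves
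raise this bound by at most $8$. A query placed between them removes the top
$9$ values, and a congruence modulo $7$ shows that it contains at most eight
vertices. The bound therefore falls until that query is answered positively.

The diagonal viewpoint also yields the stronger estimate
\[
 s^*(M,N)\leq7\qquad(M,N\geq1).
\]
This gives a negative answer to the question in \cite{LLD2026} of whether
eight is optimal for large grids.

Several ingredients come from earlier work. The alternation of a small query
with a halving query, on a strip that widens from four lines to six and then
to eight, is taken from \cite{LLD2026}, where the lines are rows. Our initial
reduction is the halving strategy for paths and cycles
\cite{AydinianEtAl2018,LebedevDeppe}. For accuracy seven we also use the
principle that a loop drifting in a fixed direction must end, as in the
shifting algorithm of \cite{LebedevDeppe} and the cycles of \cite{LLD2026}.
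The simplification comes from replacing rows by diagonals and the list of
patterns by a linear inequality.

Section~\ref{sec:model} recalls the model.
Sections~\ref{sec:reduction} and~\ref{sec:eight} contain the entire proof of
accuracy eight. Section~\ref{sec:seven} proves accuracy seven, and
Section~\ref{sec:conclusion} lists open questions. No outside result is used
in the proofs.

\section{Model and Definitions}\label{sec:model}

Fix $M,N\geq1$ and put $V=\{1,\ldots,M\}\times\{1,\ldots,N\}$. In one
\emph{move}, the target stays where it is or changes one coordinate by
$\pm1$, remaining in $V$. For $A\subseteq V$, let $\Gamma(A)$ be the set of
vertices reachable from $A$ in one move.

The target makes a move before each query. The $i$th query is a set
$T_i\subseteq V$, which may depend on the earlier answers. Its answer is
\emph{positive} if the target is in $T_i$ and \emph{negative} otherwise. The
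\emph{candidates} are the positions consistent with all answers so far. They
form a set $C_i$ just before the $i$th query and a set $D_i$ just after it,
where $D_0=V$ and
\[
 C_i=\Gamma(D_{i-1}),\qquad
 D_i=\begin{cases}
 C_i\cap T_i&\text{after a positive answer},\\
 C_i\setminus T_i&\text{after a negative answer}.
 \end{cases}
\]
These sets contain the target and so are never empty. We write $C$ and $D$
for the current ones.

\begin{definition}[Accuracy \cite{LLD2026}]
A strategy \emph{achieves accuracy $s$} if its tree of possible answer
sequences is finite and it always stops with $|D|\leq s$. The least
achievable $s$ is denoted by $s^*(M,N)$.
\end{definition}

For a vertex $(r,c)$ put $d=r+c$. A \emph{diagonal} consists of all vertices
with a given integer value of $d$, and may be empty. A move changes $d$ by at
most $1$. Conditions in braces, such as $\{d\geq a\}$, always describe subsets
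of $V$, so the boundary of the grid needs no separate treatment.

\section{Initial Diagonal Reduction}\label{sec:reduction}

\begin{proposition}[Reduction to four diagonals]\label{prop:reduction}
With at most $\log_2(M+N)$ queries, the searcher can confine $D$ to four
consecutive diagonals.
\end{proposition}
\begin{proof}
Suppose that $D$ lies on $w$ consecutive diagonals; initially $w=M+N-1$. If
$w\leq4$, we are done. Otherwise $C$ lies on $w+2$ consecutive diagonals, and
we query the first $w'=\lceil w/2\rceil+1$ of them. Either answer confines
$D$ to $w'$ consecutive diagonals, and $w'-3\leq(w-3)/2$.
\end{proof}

\section{Accuracy Eight from a Single Invariant}\label{sec:eight}

\begin{theorem}[Accuracy eight \cite{LLD2026}]\label{thm:eight}
For all $M,N\geq1$, we have $s^*(M,N)\leq8$.
\end{theorem}
\begin{proof}
For a vertex $(r,c)$ put $f=4r-3c$. A move changes $f$ by at most $4$. For
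integers $a$ and $h$, define
\[
 S(a,h)=\{a+1\leq d\leq a+4,\ f\leq h\}.
\]
By Proposition~\ref{prop:reduction}, we can reach $D\subseteq S(a,4M)$ for
some $a$. Whenever $D\subseteq S(a,h)$, we ask the following two queries.

\smallskip
\noindent\textbf{Step 1: The small query.}
After the next move, $C\subseteq\{a\leq d\leq a+5,\ f\leq h+4\}$. Query
\[
 T=\{a\leq d\leq a+5,\ h-4\leq f\leq h+4\}.
\]
We claim that $|T|\leq8$. Since $f=4d-7c$, the value of $f$ determines $d$
modulo $7$. On our six diagonals it therefore determines $d$, then $c$, and
hence the vertex. Moreover, $f\equiv4d\pmod7$ takes at most six residues on
these diagonals, so at least one of the nine values $h-4,\ldots,h+4$ does not
occur. This proves the claim. If the answer is positive, stop with
$|D|\leq8$.

\smallskip
\noindent\textbf{Step 2: The halving query.}
If the answer is negative, then $D\subseteq\{a\leq d\leq a+5,\ f\leq h-5\}$.
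After the next move,
\[
 C\subseteq\{a-1\leq d\leq a+6,\ f\leq h-1\}=S(a-2,h-1)\cup S(a+2,h-1).
\]
Query $S(a+2,h-1)$. Either answer gives $D\subseteq S(a',h-1)$ for a known
$a'$, and we return to Step~1.

\smallskip
\noindent\textbf{Step 3: Termination.}
Each return lowers $h$ by one. Since $f>-3N$ on $V$ and $D$ is never empty,
there are fewer than $4M+3N$ returns. Hence the search stops in Step~1 after
at most $8M+6N+\log_2(M+N)$ queries in total.
\end{proof}

\section{Improvement to Accuracy Seven}\label{sec:seven}

To save one more position, we let the width of the strip vary and measure
progress by the \emph{level} $g=r-c$ in place of $f$.

\subsection{Blocks and their neighborhoods}

A vertex is determined by the pair $(d,g)$, we always have
$d\equiv g\pmod2$, and a move changes each of $d$ and $g$ by at most $1$. In
particular,
\begin{equation}\label{eq:two-levels}
 \text{two consecutive levels together contain at most one vertex of each diagonal.}
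\end{equation}
For integers $a\leq b$ and $h$, define the \emph{block}
\[
 B(a,b;h)=\{a\leq d\leq b,\ g\leq h\}.
\]
Let $B^\circ(a,b;h)$ be this block with the vertex $(d,g)=(a,h)$ deleted, if
such a vertex exists. Then
\begin{equation}\label{eq:blocks}
 \Gamma\bigl(B(a,b;h)\bigr)\subseteq B(a-1,b+1;h+1),\qquad
 \Gamma\bigl(B^\circ(a,b;h)\bigr)\subseteq B^\circ(a-1,b+1;h+1).
\end{equation}
The first inclusion is immediate. For the second, a move ending at
$(d,g)=(a-1,h+1)$ must start at a vertex with $d\leq a$ and $g\geq h$, and
$B^\circ(a,b;h)$ contains no such vertex. All of these facts remain true if
$-d$ is used in place of $d$.

\subsection{The theorem and its proof}

\begin{theorem}[Accuracy seven]\label{thm:seven}
For all $M,N\geq1$, we have $s^*(M,N)\leq7$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduction}, we can reach
\begin{equation}\label{eq:five}
 D\subseteq B(a+1,a+5;h)
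\end{equation}
for some $a$, with $h=M$. We show how to pass from \eqref{eq:five} to the
same condition with $h-1$ and a new $a$, unless the search stops with
$|D|\leq7$. Every move is accounted for by \eqref{eq:blocks}.

\smallskip
\noindent\textbf{Step 1: From five diagonals to four.}
After a move, $C\subseteq B(a,a+6;h+1)$. Query the candidates with $g\geq h$.
By \eqref{eq:two-levels} there are at most seven, and we stop on a positive
answer. Otherwise $D\subseteq B(a,a+6;h-1)$, and after the next move
$C\subseteq B(a-1,a+7;h)$.

Now query $\{d\geq a+3\}$. A positive answer gives \eqref{eq:five} with $a+2$
in place of $a$, and we repeat this step. A negative answer gives
$D\subseteq B(a-1,a+2;h)$, and we go to Step~2.

\smallskip
\noindent\textbf{Step 2: Deleting a corner.}
Redefine $a$ so that $D\subseteq B(a+1,a+4;h)$. We may assume that
\begin{equation}\label{eq:parity}
 a+1\equiv h\pmod2.
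\end{equation}
If this fails, use $-d$ in place of $d$ until the end of Step~3. This
replaces $a$ by $-a-5$, which has the opposite parity.

After a move, $C\subseteq B(a,a+5;h+1)$. Query
$C\setminus B^\circ(a,a+5;h-1)$. By \eqref{eq:two-levels} this set has at
most $6+1$ vertices, and we stop on a positive answer. Otherwise, after the
next move, $C\subseteq B^\circ(a-1,a+6;h)$.

Again query $\{d\geq a+3\}$. A positive answer gives
$D\subseteq B(a+3,a+6;h)$, and we repeat this step with $a+2$, which
preserves \eqref{eq:parity}. A negative answer gives
$D\subseteq B^\circ(a-1,a+2;h)$, and we go to Step~3 with the same $a$.

\smallskip
\noindent\textbf{Step 3: Lowering the level.}
After a move, $C\subseteq B^\circ(a-2,a+3;h+1)$. Query $\{d\geq a+1\}$.
According as the answer is negative or positive, the next move gives
\[
 C\subseteq B^\circ(a-3,a+1;h+2)\qquad\text{or}\qquad
 C\subseteq B(a,a+4;h+2).
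\]
By \eqref{eq:parity}, a candidate on level $h+2$ has $d\in\{a-1,a+1\}$ in the
first case, since the corner with $d=a-3$ is deleted. In the second case it
has $d\in\{a+1,a+3\}$. By \eqref{eq:two-levels}, levels $h$ and $h+1$
together contain at most five candidates. Thus at most $2+5$ candidates have
$g\geq h$. Query them, and stop on a positive answer. A negative answer
leaves $D$ on five consecutive diagonals with $g\leq h-1$, and we return to
Step~1 with $h-1$ in place of $h$.

\smallskip
\noindent\textbf{Step 4: Termination.}
Each repetition within Step~1 or Step~2 shifts the strip by two diagonals in
a fixed direction. The strip always contains the target, and only $M+N-1$
diagonals are nonempty. Hence each of these steps is completed within
$O(M+N)$ queries. Each return from Step~3 lowers $h$ by one, and $g>-N$ on
$V$, so there are fewer than $M+N$ returns. The search therefore stops, with
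$|D|\leq7$, after $O((M+N)^2)$ queries.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Accuracy eight on finite rectangular grids follows from keeping the target in
a diagonal strip while lowering a bound on one linear function. Varying the
width of the strip gives accuracy seven.

We do not know whether seven is optimal for large grids, or whether it can be
attained with $O(M+N)$ queries, as eight can. Both proofs measure progress by
linear functions that are not defined when the columns are cyclic. They
therefore leave open the bound nine proposed in \cite{LLD2026} for
cylindrical grids.

\end{document}
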